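# Recursive Means in Nonnegative Curvature: Uniform Convergence and Volume Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Fréchet Mean Estimator (RFME) averages data in pairs, along geodesics, up a balanced binary tree. Its existing analysis requires an upper curvature bound and data confined to a small ball. We determine when it converges without these assumptions. On a complete Riemannian manifold of nonnegative sectional curvature, RFME converges uniformly over all distributions, relative to their variance, if and only if the manifold has Euclidean volume growth. In that case, for every distribution with finite variance $\sigma^2$, the mean squared distance from the estimator to its deterministic limit is at most $A\sigma^2n^{-1/A}$, where $A$ depends only on the volume ratio. If volume growth fails, no notion of center that stays within a bounded multiple of $\sigma$ from the data can be estimated uniformly by any method. The bound also holds on nonnegatively curved Alexandrov spaces with Euclidean volume growth, such as size-and-shape spaces, and on compact Alexandrov spaces when the variance is small. The limit need not be a Fréchet mean. When it is a smooth point and the data have a fourth moment, RFME is asymptotically normal at the rate $n^{-1/2}$.

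## 1 INTRODUCTION

A summary of location is most useful when its accuracy can be guaranteed without knowing the distribution of the data. The Euclidean sample mean has this property, since its mean squared error is $\sigma^2/n$ for every distribution with variance $\sigma^2$. Sturm [2003] proved the same upper bound for the inductive mean on spaces of nonpositive curvature. Later work extended it to suitable convex domains in spaces with curvature bounded above [Brunel and Serres, 2025, Boukhateb et al., 2026].

Many data spaces instead have curvature bounded below. Shapes, covariance matrices with the Procrustes metric, and unlabeled networks are obtained by removing a group action from a Euclidean space or a sphere. These spaces have nonnegative curvature, and they typically have singular points near which arbitrarily close observations can be joined by several geodesics. Fast rates for the empirical Fréchet mean (eFM) are known in this setting when geodesics from the mean to the data can be extended [Le Gouic et al., 2023]. Laws of large numbers for iterative schemes are known for strongly convex losses [Ohta and Pálfia, 2015]. Some such condition is needed: eFM can converge slowly [Eltzner and Huckemann, 2019], and no estimator of the Fréchet mean is uniformly consistent near a distribution that has two means [Hundrieser et al., 2024].

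Wang and Soto [2026] proposed the Recursive Fréchet Mean Estimator (RFME), a parallel alternative to the inductive mean, which they call the incremental estimator (iFME). Their analysis confines the data to a ball whose radius is limited by an upper curvature bound and the injectivity radius. They ask for finite-sample bounds and for more general geometries. The closest earlier result is due to Degond et al. [2014], who studied a continuous-time version of the midpoint recursion in kinetic theory. They proved convergence from initial laws near a point mass, on smooth manifolds with curvature bounds and positive injectivity radius.

We show that in nonnegative curvature the behavior of RFME is governed by volume. Suppose that every ball has at least $v>0$ times the volume of a Euclidean ball of the same radius. Then every distribution $P$ with finite variance determines a point $\beta(P)$ such that

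$$\mathbb E\,d^2(\hat\mu_n,\beta(P))\le A\,\sigma^2\,n^{-1/A}\qquad\text{for all }n\ge1. \tag{1}$$

The constant $A$ depends only on $v$, and not on the dimension. The space may be singular, and neither geodesics nor Fréchet means need be unique. On manifolds we prove a converse for all estimators: if any notion of center within $O(\sigma)$ of the data can be estimated uniformly, then the volume condition holds. Thus, on nonnegatively curved manifolds, RFME converges uniformly whenever any such method does.

The point $\beta(P)$ is a location parameter in its own right. It minimizes the Fréchet objective up to the factor $A$, but it can differ from every Fréchet mean. Under their small-ball assumption, Wang and Soto [2026] identify the limit with the Fréchet mean. We do not use or confirm that identification, whose proof takes expectations in a tangent space with a data-dependent base point.

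Section 2 collects the geometry and defines the estimator. Section 3 proves (1), its converse, and two further limit theorems. Section 4 gives examples, including one that limits the exponent in (1) and in which neither iFME nor eFM converges to a constant. Section 5 discusses what remains open.

## 2 BACKGROUND

### 2.1 ALEXANDROV SPACES

Geodesics are always shortest paths. An *Alexandrov space* with curvature at least $-\kappa$, where $\kappa\ge0$, is a complete geodesic space satisfying Toponogov's triangle comparison with the model plane of curvature $-\kappa$. Complete Riemannian manifolds with sectional curvature at least $-\kappa$ are examples, as are their quotients by compact groups of isometries. We refer to Burago et al. [1992] and Alexander et al. [2024] for the facts below.

Let $\mathcal M$ be such a space, of finite dimension $D\ge2$. Closed balls in $\mathcal M$ are compact, and geodesics do not branch. We write $\operatorname{vol}$ for the $D$-dimensional Hausdorff measure, and $\omega_\kappa(r)$ for the volume of a ball of radius $r$ in the $D$-dimensional model space.

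A point $a$ is *regular* if its tangent cone is $\mathbb R^D$. On a Riemannian manifold all points are regular. In general the regular points are dense, and a geodesic with regular endpoints consists of regular points [Petrunin, 1998]. For regular $a$, the vector $\log_ax\in\mathbb R^D$ is the initial velocity of a geodesic from $a$ to $x$ parametrized on $[0,1]$.

Put $\Lambda=1$ if $\kappa=0$. If $\kappa>0$, assume that the diameter is at most $R$ and put $\Lambda=\sqrt\kappa R\coth(\sqrt\kappa R)$. Comparison gives three inequalities. If $m$ is a midpoint of $x$ and $y$, then for every $q$,

$$d^2(m,q)\ge\tfrac12d^2(x,q)+\tfrac12d^2(y,q)-\tfrac\Lambda4d^2(x,y). \tag{2}$$

If $a$ is regular, then for any choice of the logarithms,

$$d^2(x,q)\le d^2(a,q)-2\langle\log_ax,\log_aq\rangle+\Lambda d^2(a,x). \tag{3}$$

Finally, let $\varsigma$ be the uniform probability measure on $S^{D-1}$. For regular $a$ and Borel $F\subset S^{D-1}$,

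$$\operatorname{vol}\Big\{q:\ 0<d(a,q)\le r,\ \frac{\log_aq}{d(a,q)}\in F\Big\}\le\varsigma(F)\,\omega_\kappa(r). \tag{4}$$

The last inequality holds because $\log_a$, followed by the exponential map of the model space, does not decrease distances.

### 2.2 FRÉCHET MEAN AND VARIANCE

For $X\sim P$, the variance is $\sigma^2=\sigma^2(P)=\inf_a\mathbb E\,d^2(X,a)$, and a minimizer is a Fréchet mean.

Among complete manifolds of nonnegative curvature, the Fréchet mean can be estimated uniformly only on $\mathbb R^D$. Indeed, any other such manifold has a nonempty cut locus by the splitting theorem. It therefore has two points joined by distinct geodesics [Bishop, 1977]. The uniform law on these two points has two Fréchet means, and Theorem 2.5 of Hundrieser et al. [2024] gives a positive minimax lower bound, independent of $n$, over nearby laws with unique means. A bound such as (1) must therefore concern a different parameter.

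### 2.3 RECURSIVE FRÉCHET MEAN ESTIMATOR

Fix any Borel selection of geodesics $t\mapsto\alpha_t(x,y)$, $t\in[0,1]$, and write $m(x,y)=\alpha_{1/2}(x,y)$. To *merge* points $x,y$ with weights $w,w'$ is to replace them by $\alpha_{w'/(w+w')}(x,y)$, with weight $w+w'$.

Let $X_1,\dots,X_n$ be independent with law $P$ and unit weights, and write $n=2^k+r$ with $0\le r<2^k$. Algorithm 1 of Wang and Soto [2026] first merges the initial $2r$ observations in pairs. This leaves $2^k$ nodes, which we place at height zero. The first $r$ have weight two and the others have weight one. Adjacent nodes are then merged, level by level, until a single node of height $k$ remains. That node is the RFME $\hat\mu_n$.

## 3 CONVERGENCE OF THE RECURSIVE MEAN

Let $Y_j=\hat\mu_{2^j}$. Then $Y_{j+1}=m(Y_j,Y_j')$, where $Y_j'$ is an independent copy of $Y_j$. We measure the spread at level $j$ by

$$s_j^2=\inf_a\mathbb E\,d^2(Y_j,a),\qquad V_j=\mathbb E\,d^2(Y_j,Y_j'),\qquad\delta_j=\mathbb E\,d(Y_j,Y_j').$$

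Thus $s_0=\sigma$ and $V_j\le4s_j^2$. We write $\|\cdot\|_2$ for the $L^2$ norm and $C$ for absolute constants. The first lemma uses only the triangle inequality. Its second part plays the role of Lemma 3.5 of Degond et al. [2014].

**Lemma 3.1.** *In any separable geodesic space, if $\sigma<\infty$, the following hold.*

1. *$\|d(Y_j,Y_{j+1})\|_2\le s_j$, and hence $s_{j+1}\le2s_j$.*
2. *$s_{j+1}^2\le\frac12s_j^2+4\delta_j^2$.*
3. *If $\|d(Y_j,b)\|_2\le\epsilon_j$ for a point $b$ and a nonincreasing sequence $(\epsilon_j)$, then, for any $n$, every node $z$ of height $l$ satisfies $\|d(z,b)\|_2\le4\sum_{j\le l}(2/3)^{l-j}\epsilon_j$.*

*Proof.* Part 1 follows from $d(Y_j,Y_{j+1})=\frac12d(Y_j,Y_j')$.

For part 2, let $r=d(Y_j,a)$ and $r'=d(Y_j',a)$ for a point $a$. Going from $a$ to the midpoint through the nearer endpoint gives

$$d(Y_{j+1},a)\le\tfrac12\max(r,r')+\tfrac32\min(r,r'). \tag{5}$$

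The square of the right side is at most $\frac14(r^2+r'^2)+\frac72rr'$. By Fubini's theorem we may choose $a$ with $\mathbb Er\le\delta_j$. For every $b$ we have $\mathbb E\,d^2(Y_j,b)\ge\mathbb E(r-d(a,b))^2\ge\operatorname{Var}r$, so $\mathbb Er^2\le s_j^2+\delta_j^2$. Hence $s_{j+1}^2\le\frac12(s_j^2+\delta_j^2)+\frac72\delta_j^2$.

For part 3, call a node *pure* if the height-zero nodes in its subtree have equal weights. A pure node of height $l$ has the law of $Y_l$ or $Y_{l+1}$. Every node $z$ of height $l+1$ has a pure child $y$, which carries at least a third of its weight. If $z'$ is the other child, then $d(z,y)\le\frac23d(z',y)$, so

$$\|d(z,b)\|_2\le\tfrac23\|d(z',b)\|_2+\tfrac53\epsilon_l.$$

Iterating, from the bound $\epsilon_0$ at height zero, proves the claim. □

### 3.1 THEORETICAL GUARANTEES

**Assumption 3.2.** The space $\mathcal M$ is an Alexandrov space of finite dimension $D\ge2$, and one of the following holds for some $v\in(0,1]$.

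- **(a)** The curvature is nonnegative and $\operatorname{vol}B_r(p)\ge v\,\omega_0(r)$ for all $p$ and $r$. This volume condition is called *Euclidean volume growth*.
- **(b)** The curvature is at least $-\kappa$, the diameter is at most $R<\infty$, and $\operatorname{vol}\mathcal M\ge v\,\omega_\kappa(R)$.

**Theorem 3.3** (Uniform Convergence)**.** *There are constants $A\le\exp(C\log^2(e\Lambda/v))$ and $\varepsilon>0$, depending only on $v$ and $\Lambda$, with the following property. Let Assumption 3.2 hold and let $P$ have finite variance. In case (b), suppose also that $\sigma\le\varepsilon R/\sqrt D$. Then there is a point $\beta(P)$ such that*

$$\mathbb E\,d^2(\hat\mu_n,\beta(P))\le A\sigma^2n^{-1/A}\qquad\text{for all }n\ge1.$$

The point $\beta(P)$ may depend on the selection of geodesics, but the constants do not.

Squared distances need not be convex on $\mathcal M$, so we replace them by a random test function. It is built from distances to a uniformly chosen point. Convex functions made from distances go back to Cheeger and Gromoll [1972] and Perelman [1994]. On orbit spaces of $\mathbb R^N$, our functions are the max filters of Cahill et al. [2022]. The use of volume to spread out directions follows Grove and Petersen [1988].

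Put $\eta=0$ in case (a) and $\eta=\Lambda\sqrt{D/v}/R$ in case (b).

**Proposition 3.4.** *Under Assumption 3.2 there is a random $\sqrt D$-Lipschitz function $u:\mathcal M\to\mathbb R$ with the following properties. Here $1\le L\le C\sqrt{\log(e/v)}$ and the integer $2\le N\le C\log(e/v)$ depend only on $v$. For all $x,y$ and every midpoint $m$ of $x$ and $y$,*

$$\mathbb E_u(u(x)-u(y))^2\le L^2d^2(x,y), \tag{U1}$$

$$\mathbb E_u\big(u(m)-\tfrac12u(x)-\tfrac12u(y)\big)_+\le\tfrac\eta4d^2(x,y), \tag{U2}$$

$$\mathbb E_u\big[\max\{u(x),u(y)\}-u(m)\big]\ge\tfrac v{48}d(x,y)-\tfrac\eta4d^2(x,y). \tag{U3}$$

*Further, fix a regular point $a$, write $|x|=d(x,a)$, and for $z\ne a$ define*

$$\psi(x)=\mathbb E_u(u(x)-u(a))_++\eta|x|^2,\qquad\psi_z(x)=\frac{(|z|^2-d^2(x,z))_++\Lambda|x|^2}{2|z|}.$$

*If $x_1,\dots,x_N\neq a$ satisfy $\psi_{x_k}(x_i)\le|x_i|/N$ for all $i<k$, then*

$$\sum_{i=1}^N\psi(x_i)/|x_i|\ge\tfrac12. \tag{U4}$$

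*Proof.* See Appendix A. □

The idea of the proof of Theorem 3.3 is as follows. Suppose that the spread stays near $s$ for $l$ levels. The lower curvature bound lets the estimator move a distance of order at most $s\sqrt l$. By (U3), however, the expected test function falls by an amount of order $vsl$, up to logarithms. So the spread cannot stay at one scale for long. Property (U4) then prevents it from growing through many scales.

*Proof of Theorem 3.3.* Write

$$S_l=\sum_{j\le l}s_j,\qquad T_l=\sum_{j\le l}s_j^2,\qquad M_l=\max_{j\le l}s_j.$$

We first find $A_0=A_0(v,\Lambda)$ such that, for every law and every $J$,

$$\eta T_J\le s_0\quad\Longrightarrow\quad S_J\le A_0s_0. \tag{6}$$

This statement is trivial if $s_0=0$, and it is invariant under rescaling the metric. In Steps 1–3 we therefore assume $s_0=1$ and $\eta T_J\le1$, and all levels are at most $J$. We take $u$ independent of the data.

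**Step 1: displacement.** By (2), every point $z$ satisfies

$$\mathbb E\,d^2(Y_j,z)\le\mathbb E\,d^2(Y_{j+1},z)+\tfrac\Lambda4V_j. \tag{7}$$

Taking for $z$ a Fréchet mean of $Y_l$ and summing gives $\mathbb E\,d^2(Y_0,z)\le\Lambda T_l$. Hence

$$\|d(Y_0,Y_l)\|_2\le2\sqrt{\Lambda T_l}. \tag{8}$$

**Step 2: the spread cannot stall.** Define

$$g_j=\tfrac12u(Y_j)+\tfrac12u(Y_j')-u(Y_{j+1}),\qquad G_j=\mathbb E|g_j|.$$

By (U2), $G_j\le\mathbb Eg_j+2\eta s_j^2$. The expectations $\mathbb Eg_j$ telescope, so (U1) and (8) give

$$\sum_{j<l}G_j\le\mathbb E[u(Y_0)-u(Y_l)]+2\le4L\sqrt{\Lambda T_l}. \tag{9}$$

As in the tightness argument of Dekking and Host [1991], we write the maximum of two copies as their average plus half their absolute difference. Then (U3) becomes

$$\tfrac v{48}\delta_j\le\tfrac12\mathbb E|u(Y_j)-u(Y_j')|+G_j+\eta s_j^2.$$

Let $h$ be the least integer with $2^{h/2}\ge768L/v$, and let $j\ge h$. Expanding $h$ levels of the tree expresses $u(Y_j)$ as the average of $u$ over $2^h$ independent copies of $Y_{j-h}$, minus one average of copies of $g_i$ for each $j-h\le i<j$. Expand $u(Y_j')$ in the same way. Given $u$, the difference of the two leading terms is an average of $2^h$ independent centered variables. By (U1), its $L^2$ norm is at most $2^{1-h/2}Ls_{j-h}$. Therefore

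$$\tfrac v{48}\delta_j\le2^{-h/2}Ls_{j-h}+\sum_{i=j-h}^jG_i+\eta s_j^2.$$

For $l>h$, summing and using (9) gives

$$8\sum_{j=h}^{l-1}\delta_j\le\tfrac12S_l+\frac{1920}{v}(h+1)L\sqrt{\Lambda T_l}.$$

On the other hand, Lemma 3.1 gives $s_{j+1}\le s_j/\sqrt2+2\delta_j$, and so

$$S_l\le4\sum_{j\le h}s_j+8\sum_{j=h}^{l-1}\delta_j\le4\sqrt{(h+1)T_l}+8\sum_{j=h}^{l-1}\delta_j.$$

It follows that $S_l\le B\sqrt{T_l}$ with $B=4000(h+1)L\sqrt\Lambda/v$. For $l\le h$ this holds by the Cauchy–Schwarz inequality. Since $T_l\le M_lS_l$, we conclude that

$$T_l\le B^2M_l^2,\qquad S_l\le B^2M_l. \tag{10}$$

**Step 3: the spread cannot grow through many scales.** Put $K=5000N^2\Lambda^2B^2$. We claim that $M_J<K^N$. The argument extracts one direction from each scale, in the spirit of the critical point lemma of Gromov [1981].

Choose a regular point $a$ with $\|d(Y_0,a)\|_2\le2$, and use the notation of Proposition 3.4. By (8), $\mathbb E|Y_j|^2\le16\Lambda T_j$.

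The quantity $\mathbb E(u(Y_j)-u(a))_+$ is at most $2L$ for $j=0$. By (U2) it increases by at most $\eta s_j^2$ from level $j$ to level $j+1$. Similarly, $\mathbb E(|z|^2-d^2(Y_j,z))_+$ is at most $2|z|\,\mathbb E|Y_0|\le4|z|$ for $j=0$, and by (2) it increases by at most $\Lambda s_j^2$. Consequently

$$\mathbb E\psi(Y_j)\le2L+17\Lambda,\qquad\mathbb E\psi_z(Y_j)\le2+9\Lambda^2T_j/|z|. \tag{11}$$

Suppose that $M_J\ge K^N$. For $i=1,\dots,N$, let $j_i+1$ be the first level at which the spread $s_j$ is at least $K^i$. Then $M_{j_i}<K^i$, so (10) gives $T_{j_i}\le B^2K^{2i}$. Part 2 of Lemma 3.1 gives $\delta_{j_i}^2\ge K^{2i}/8$, and hence

$$\mathbb E|Y_{j_i}|\ge\delta_{j_i}/2\ge K^i/6.$$

We choose points $x_N,x_{N-1},\dots,x_1$, in this order, with $|x_i|\ge K^i/12$. Given $x_k$ for $k>i$, let $\Psi_i=\psi+\sum_{k>i}\psi_{x_k}$. By (11),

$$\mathbb E\Psi_i(Y_{j_i})\le2L+17\Lambda+N\big(2+108\Lambda^2B^2K^{i-1}\big)\le130N\Lambda^2B^2K^{i-1}\le\frac{K^i}{36N}.$$

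Thus $\mathbb E\big[|Y_{j_i}|-3N\Psi_i(Y_{j_i})\big]\ge K^i/12$, so some point $x_i$ satisfies

$$|x_i|\ge K^i/12+3N\Psi_i(x_i).$$

All terms of $\Psi_i$ are nonnegative. The points $x_i$ therefore satisfy the hypothesis of (U4), while $\sum_i\psi(x_i)/|x_i|\le1/3$. This contradiction proves the claim. Together with (10), it gives (6) with $A_0=B^2K^N$.

**Step 4: iteration.** Return to the original scale, and put $A_1=2A_0$ and $J=\lceil A_1\rceil$. Let $k$ be a level with

$$4^{J+1}\eta s_k\le1. \tag{12}$$

Since $s_{j+1}\le2s_j$, we can apply (6) to the law of $Y_k$, which gives $s_k+\dots+s_{k+J}\le A_0s_k$. In particular, $s_j\le s_k/2$ for some $k<j\le k+J$. Restarting at that level, and repeating, yields

$$\epsilon_k:=\sum_{j\ge k}s_j\le A_1s_k. \tag{13}$$

In case (a), condition (12) always holds. In case (b), take $\varepsilon=\sqrt v/(4^{J+1}A_1\Lambda)$, so that $4^{J+1}A_1\eta\sigma\le1$. Then (13) holds for $k=0$. It shows that $s_k\le A_1\sigma$ for all $k$, so (12) holds at every level.

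By (13), $\epsilon_{k+1}=\epsilon_k-s_k\le\theta\epsilon_k$ with $\theta=1-1/A_1\ge3/4$. Hence $\epsilon_k\le A_1\sigma\theta^k$. Fréchet means $a_j$ of $Y_j$ satisfy $d(a_j,a_{j+1})\le2s_j+s_{j+1}$, so they converge to a point $\beta(P)$. Part 1 of Lemma 3.1 gives $\|d(Y_k,\beta(P))\|_2\le\epsilon_k$. Part 3, with $k=\lfloor\log_2n\rfloor$, then gives

$$\|d(\hat\mu_n,\beta(P))\|_2\le36A_1\sigma\theta^k\le48A_1\sigma n^{-1/A_1}.$$

The theorem follows with $A=(48A_1)^2$, for which $\log A\le CN\log K\le C\log^2(e\Lambda/v)$. □

### 3.2 NECESSITY OF VOLUME GROWTH

Let $\mathcal P$ denote the compactly supported laws that have a density with respect to volume.

**Theorem 3.5** (Characterization)**.** *Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, of dimension $D\ge2$ and nonnegative sectional curvature. The following are equivalent.*

1. *$\mathcal M$ has Euclidean volume growth.*
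2. *There is a constant $A$ such that, for every law $P$ with finite variance, (1) holds for some point $\beta(P)$.*
3. *There is a depth $k$ such that $s_k\le\sigma/2$ for every $P\in\mathcal P$.*
4. *There are a map $b:\mathcal P\to\mathcal M$, a constant $A$, and Borel estimators $\hat b_n:\mathcal M^n\to\mathcal M$ such that*

$$\sup_{P\in\mathcal P}\frac{\mathbb E\,d^2(X,b(P))}{\sigma^2(P)}\le A,\qquad\sup_{P\in\mathcal P}\frac{\mathbb E\,d^2(\hat b_n,b(P))}{\sigma^2(P)}\longrightarrow0.$$

*The implications $2\Rightarrow3\Rightarrow4\Rightarrow1$ hold without the curvature assumption.*

The last implication follows the principle that controlled contractibility forces large volume [Greene and Petersen, 1992]. We use the width inequality of Liokumovich et al. [2022, Theorem 1.5] in the following covering form. There is a constant $c_D$ such that, if $Z\subset\mathcal M$ is compact and $w>c_D\operatorname{vol}(Z)^{1/D}$, then $Z$ has a finite open cover by sets of diameter at most $w$ in which no point lies in more than $D$ sets.

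*Proof.* Theorem 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume 3. For fixed $y$, the map $x\mapsto m(x,y)$ is a diffeomorphism from the complement of the cut locus of $y$ onto its image. Since the cut locus has volume zero, the law of every $Y_j$ belongs to $\mathcal P$. Hence $s_{ik+j}\le2^{j-i}\sigma$ for $i\ge0$ and $0\le j<k$. As in Step 4, there is a point $\beta(P)$ with $\|d(Y_l,\beta(P))\|_2\le\sum_{j\ge l}s_j$. This proves 4, with $b=\beta$ and $\hat b_n=Y_{\lfloor\log_2n\rfloor}$.

Assume 4, and put $A'=1+\sqrt A$. A law supported in $\bar B_\rho(x)$ has $\sigma\le\rho$, so

$$d(b(P),x)\le A'\rho. \tag{14}$$

Moreover, $b$ is continuous in total variation on such laws, by a two-point argument like that of Hundrieser et al. [2024]. To see this, let $\tau_n$ be the second supremum in 4. The event $\{d(\hat b_n,b(P))\le2\rho\sqrt{\tau_n}\}$ has $P^{\otimes n}$-probability at least $3/4$. If $P$ and $P'$ are at total variation distance at most $1/(4n)$, their two events intersect. Then $d(b(P),b(P'))\le4\rho\sqrt{\tau_n}$.

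Now let $Z=\bar B_r(p)$ and $w=r/(4A')$. Suppose, for a contradiction, that $c_D\operatorname{vol}(Z)^{1/D}<w$. Take a cover $(U_i)$ as above, points $x_i\in U_i$, and a subordinate partition of unity $\lambda=(\lambda_i)$. Then $\lambda$ maps $Z$ into the nerve $\mathcal N$ of the cover, a simplicial complex of dimension at most $D-1$.

Choose $0<\rho\le w$ such that $A'\rho$ is less than the injectivity radius at every point of $Z$. Let $P_x$ be the uniform law on $B_\rho(x)$. It depends continuously on $x$ in total variation. Define the continuous map

$$f:\mathcal N\to\mathcal M,\qquad f((t_i))=b\Big(\sum_it_iP_{x_i}\Big).$$

We construct a homotopy from the inclusion of $Z$ to $f\circ\lambda$. First move $x$ to $b(P_x)$ along the unique geodesic. Then follow

$$t\mapsto b\Big((1-t)P_x+t\sum_i\lambda_i(x)P_{x_i}\Big).$$

All these laws are supported in $\bar B_{2w}(x)$. By (14), the path of $x$ stays within $r/2$ of $x$. For the same reason, $f$ maps the simplex spanned by $\{i:\lambda_i(x)>0\}$ into $\bar B_{r/2}(x)$.

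Let $Z'=Z\setminus\bar B_{r/2}(p)$, and let $\mathcal N'$ be the union of these simplices over $x\in Z'$. We have shown that the inclusion $(Z,Z')\to(\mathcal M,\mathcal M\setminus\{p\})$ is homotopic, as a map of pairs, to a map that factors through $(\mathcal N,\mathcal N')$. It is therefore zero on $H_D(\,\cdot\,;\mathbb Z_2)$.

By excision, however, $H_D(Z,Z';\mathbb Z_2)=H_D(\mathcal M,\mathcal M\setminus\bar B_{r/2}(p);\mathbb Z_2)$. This group contains a class that restricts to the nonzero local orientation class at $p$ [Hatcher, 2002, Lemma 3.27]. The contradiction shows that $\operatorname{vol}\bar B_r(p)\ge(r/(4A'c_D))^D$ for all $p$ and $r$. □

In particular, 4 fails on every compact manifold without boundary. The restriction on $\sigma$ in case (b) of Theorem 3.3 therefore cannot be removed.

### 3.3 SMOOTH LIMITS AND INFINITE DIMENSIONS

For a fixed law with a smooth limit, the polynomial rate improves to the parametric one. No condition on the cut locus or on the Hessian of the Fréchet objective is needed.

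**Theorem 3.6** (Asymptotic Normality)**.** *In the setting of Theorem 3.3, suppose that a neighborhood of $\beta=\beta(P)$ is a smooth Riemannian manifold without boundary, and that $\mathbb E\,d^4(X,\beta)<\infty$. Then $\mathbb E\,d^2(\hat\mu_n,\beta)=O(1/n)$, and $\sqrt n\log_\beta\hat\mu_n$ converges in law to a centered, possibly degenerate, Gaussian vector.*

*Proof.* See Appendix B. □

Inequality (7) also gives convergence, without a rate, on some infinite-dimensional spaces.

**Theorem 3.7** (Convergence Without Volume)**.** *Let $\mathcal M$ be a complete separable geodesic space, with a Borel selection of geodesics, in which (2) holds with $\Lambda=1$. Suppose that a Borel function $\phi\ge0$ satisfies*

$$\phi(m(x,y))\le\tfrac12\phi(x)+\tfrac12\phi(y)-\tfrac14d^2(x,y)\qquad\text{for all }x,y.$$

*If $\mathbb E\phi(X)<\infty$, then $\mathbb E\,d^2(\hat\mu_n,\beta)\to0$ for some point $\beta$.*

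*Proof.* Telescoping gives $\sum_jV_j\le4\mathbb E\phi(X)$. Put $\epsilon_k^2=\sum_{j\ge k}V_j$, and choose $z_l$ with $\mathbb E\,d^2(Y_l,z_l)\le V_l$. By (7), $\|d(Y_k,z_l)\|_2\le\epsilon_k$ for all $l\ge k$. Thus $(z_l)$ is Cauchy, and its limit $\beta$ satisfies $\|d(Y_k,\beta)\|_2\le\epsilon_k$. Part 3 of Lemma 3.1 completes the proof. □

## 4 EXAMPLES

### 4.1 SHAPES, MATRICES AND MEASURES

Let $G$ be a compact group of linear isometries of a Euclidean space $E$, with $\dim E/G\ge2$. The quotient $E/G$ has nonnegative curvature and is a cone, so it satisfies case (a) of Assumption 3.2. Theorem 3.3 therefore applies to every law with finite variance on size-and-shape spaces, on positive semidefinite matrices with the Procrustes metric, and on weighted networks of a fixed size modulo relabeling. If $G$ is finite, then $v=1/|G|$, and the bound depends only on the order of the group.

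Spheres, rotation groups and Kendall's shape spaces of dimension at least two fall under case (b). The variance must be small, but the support is unrestricted and may include singular shapes.

On a Riemannian manifold, if $P$ has a density, the geodesics used by the algorithm are almost surely unique. The limit $\beta(P)$ in Theorem 3.3 is then fixed by every isometry that preserves $P$. If these isometries have only one common fixed point and the Fréchet mean is unique, the two parameters coincide.

Theorem 3.7 applies to the quadratic Wasserstein space over a Euclidean space, where (2) holds with $\Lambda=1$ [Ambrosio et al., 2008, Theorem 7.3.2]. The second moment $\phi(\nu)=\int|x|^2\,d\nu$ satisfies the required inequality with equality. Recursive displacement interpolation thus converges to a deterministic measure whenever the expected second moment is finite.

### 4.2 THIN CONES

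Let $\mathcal M$ be the quotient of $\mathbb C$ by the $p$-th roots of unity, with $p\ge3$, so that $v=1/p$. Let $X$ be uniform on the image of the unit circle. Then $\sigma\le\pi v$. Ties between geodesics have probability zero, so the law of $\hat\mu_n$ is rotation invariant. Hence $\beta(P)=0$.

Any two points have representatives at an angle of at most $\pi v$, and the segment between these representatives projects to a geodesic. Projecting onto their bisector gives $|m(x,y)|\ge\cos(\pi v/2)\min(|x|,|y|)$. For $n=2^k$ it follows that

$$d^2(\hat\mu_n,\beta(P))\ge\cos^{2k}(\pi v/2)\ge n^{-4v^2}.$$

The exponent in (1) therefore cannot exceed $4v^2$. Taking $n=1$ shows that the leading constant is at least $(\pi v)^{-2}$. The example also shows that Theorem 3.6 can fail at a singular limit.

The other two estimators behave differently. A direct minimization shows that every population or empirical Fréchet mean has norm at least $\cos(\pi v)\ge1/2$. The same bound holds for iFME, because each observation increases the norm of the aligned running sum by at least $\cos(\pi v)$. With rotation-invariant tie breaking, both estimators have rotation-invariant laws. Neither converges in probability to a constant, so Theorem 3.3 has no analogue for iFME or eFM.

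## 5 DISCUSSION

On complete manifolds of nonnegative curvature, Euclidean volume growth is exactly the condition under which RFME converges uniformly. It is also the condition under which some center within $O(\sigma)$ of the data can be estimated uniformly at all. The algorithm needs no knowledge of the volume ratio and no tuning, and it keeps its $n-1$ geodesic evaluations and logarithmic depth.

The cost is a change of target, which Section 2.2 shows to be unavoidable outside Euclidean space. On a thin cone, $\beta(P)$ can lie at distance at least of order $\sigma/v$ from every Fréchet mean. Inference based on RFME should therefore be read as inference about $\beta(P)$.

Two questions remain open here. The best exponent in (1) lies between $\exp(-C\log^2(e/v))$ and a constant multiple of $v^2$, and we have not determined it. We also do not describe which laws of large variance on a compact space lead to convergence.

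# Supplementary Material

## A TEST FUNCTIONS

### A.1 RANDOM DIRECTIONS

**Lemma A.1.** *Let $\xi$ be a random vector whose law is at most $2/v$ times the uniform law on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Put $L^2=2+2\log(4/v)$. For every unit vector $e$,*

$$\mathbb E\langle\xi,e\rangle^2\le L^2,\qquad\mathbb E|\langle\xi,e\rangle|\ge v/24.$$

*There is also an integer $2\le N\le C\log(e/v)$, depending only on $v$, such that $\mathbb E\max_i\langle\xi,e_i\rangle_+\ge1/2$ for all unit vectors $e_1,\dots,e_N$ with pairwise inner products at most $1/N$.*

*Proof.* Let $\Gamma$ be standard Gaussian in $\mathbb R^D$. The vector $\xi^*=\sqrt D\,\Gamma/|\Gamma|$ is uniform on the sphere and independent of $|\Gamma|$. By Jensen's inequality, the even moments of $\langle\xi^*,e\rangle$ are at most those of $\langle\Gamma,e\rangle$. Hence $\mathbb P(\langle\xi,e\rangle^2>t)\le\min\{1,(4/v)\exp(-t/2)\}$. Integration gives the first bound.

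Since $\mathbb P(|\Gamma|\le2\sqrt D)\ge3/4$, we have

$$\mathbb P(|\langle\xi^*,e\rangle|\le t)\le\tfrac43\mathbb P(|\langle\Gamma,e\rangle|\le2t)\le3t.$$

Thus $|\langle\xi,e\rangle|>v/12$ with probability at least $1/2$, which gives the second bound.

Likewise, $\mathbb P(\max_i\langle\xi^*,e_i\rangle\le1)\le\frac43\mathbb P(\max_i\langle\Gamma,e_i\rangle\le2)$. By the inequality of Slepian [1962], the last probability does not decrease if all correlations are raised to $1/N$. With independent standard normal variables $\gamma_0,\dots,\gamma_N$, it is therefore at most

$$\mathbb P\Big(\max_{1\le i\le N}\big(\sqrt{1-1/N}\,\gamma_i+\gamma_0/\sqrt N\big)\le2\Big)\le\mathbb P(\gamma_0<-\sqrt N)+\mathbb P(\gamma_1\le3\sqrt2)^N.$$

This decays exponentially in $N$. For a suitable $N\le C\log(e/v)$ we obtain $\mathbb P(\max_i\langle\xi,e_i\rangle\le1)\le1/2$. □

### A.2 PROOF OF PROPOSITION 3.4

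In case (b), let $q$ be uniform on $\mathcal M$ and put $\rho=R$. In case (a), let $q$ be uniform on a ball $B_\rho(o)$, whose radius will tend to infinity. With $o$ a fixed point, set

$$u(x)=\sqrt D\,\big(d(o,q)-d(x,q)\big),\qquad\eta_\rho=\Lambda\sqrt{D/v}/\rho.$$

For a regular point $a$, define

$$\xi_a=\sqrt D\,\frac{\log_aq}{d(a,q)},\qquad\zeta_a=\frac{\Lambda\sqrt D}{2d(a,q)}.$$

The elementary inequality $t-s\le(t^2-s^2)/(2s)$ for $s>0$, combined with (3), gives

$$u(x)-u(a)\ge\langle\xi_a,\log_ax\rangle-\zeta_a\,d^2(a,x) \tag{15}$$

for every $x$ and every choice of $\log_ax$.

By (4), the law of $\xi_a$ is at most $1/v$ times the uniform law in case (b). In case (a) the factor is $(1+d(o,a)/\rho)^D/v$. So Lemma A.1 applies to $\xi_a$, provided in case (a) that $a$ lies in a fixed bounded set and $\rho$ is large. Since $\omega_\kappa(t)/t^D$ is nondecreasing and $D\ge2$, (4) also gives $\mathbb P(d(a,q)\le t)\le t^2/(v\rho^2)$. Integrating yields $\mathbb E[1/d(a,q)]\le2/(\rho\sqrt v)$, so $\mathbb E\zeta_a\le\eta_\rho$.

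We now prove the four inequalities with $\eta_\rho$ in place of $\eta$, taking $x$ and $y$ regular. Let $\gamma$ be a unit-speed geodesic from $x$ to $y$, of length $\ell$. All its points are regular.

Apply (15) at $\gamma(t)$, in both directions along $\gamma$. This shows that, for each $q$, the derivative of the Lipschitz function $u\circ\gamma$ equals $\langle\xi_{\gamma(t)},\dot\gamma(t)\rangle$ for almost every $t$. Minkowski's inequality and Lemma A.1 give (U1).

At the midpoint $m$ we may take $\log_my=-\log_mx=\frac\ell2e$, with $e$ a unit vector. Then (15) gives

$$\tfrac12u(x)+\tfrac12u(y)-u(m)\ge-\tfrac14\zeta_m\ell^2,$$

$$\max\{u(x),u(y)\}-u(m)\ge\tfrac\ell2|\langle\xi_m,e\rangle|-\tfrac14\zeta_m\ell^2.$$

These imply (U2) and (U3).

For (U4), put $e_i=\log_ax_i/|x_i|$. For $i<k$, inequality (3) with $x=x_i$ and $q=x_k$ gives $\langle e_i,e_k\rangle\le\psi_{x_k}(x_i)/|x_i|\le1/N$. By Lemma A.1 and (15),

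$$\tfrac12\le\sum_i\mathbb E\langle\xi_a,e_i\rangle_+\le\sum_i\frac{\mathbb E(u(x_i)-u(a))_++\eta_\rho|x_i|^2}{|x_i|}.$$

In case (b) we have $\eta_\rho=\eta$. In case (a), note that the $\sqrt D$-Lipschitz functions vanishing at $o$ form a compact metrizable space under pointwise convergence. Take a weak limit of the laws of $u$ along a sequence $\rho\to\infty$. Each inequality above concerns the expectation of a continuous functional on this space, and holds for all large $\rho$. Each therefore holds in the limit, with $\eta=0$.

It remains to remove the regularity of $x$ and $y$. Let $\alpha:[0,1]\to\mathcal M$ be any geodesic and let $0<t<1/2$. Since geodesics do not branch, $\alpha|_{[t,1-t]}$ is the unique geodesic between its endpoints. By compactness, it is the limit of geodesics whose endpoints are regular and tend to $\alpha(t)$ and $\alpha(1-t)$. The inequalities (U1)–(U3) are continuous in $(x,y,m)$, so they hold for this segment. Letting $t\to0$ completes the proof. □

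## B ADDITIONAL PROOF

*Proof of Theorem 3.6.* In this proof, constants may depend on $\mathcal M$ and $P$. Write $f=\log_\beta$, so that $|f(x)|=d(x,\beta)$. For all $x,y$ and $t\in[0,1]$,

$$|f(\alpha_t(x,y))-(1-t)f(x)-tf(y)|\le C\big(|f(x)|^2+|f(y)|^2\big). \tag{16}$$

When both points are near $\beta$, this is Taylor's theorem for the geodesic equation. Otherwise it holds because the left side is at most $4\max\{|f(x)|,|f(y)|\}$.

Let $Z_j=f(Y_j)$ and $Z_j'=f(Y_j')$, and write $Z_{j+1}=\frac12(Z_j+Z_j')+e_j$. Put $Q_j=(\mathbb E|Z_j|^4)^{1/2}$. By (16), $\|e_j\|_2\le CQ_j$.

The fourth power of the right side of (5) is at most $\frac1{10}\max(r,r')^4+C\min(r,r')^4$. Using $\min(r,r')^4\le r^2r'^2$ and independence, we get

$$Q_{j+1}\le Q_j/\sqrt5+C\,\mathbb E|Z_j|^2.$$

Suppose that $\mathbb E|Z_j|^2=O(2^{-cj})$ for some $0<c\le1$. Theorem 3.3 provides such a $c$. Since $1/\sqrt5<1/2$, it follows that $\|e_j\|_2=O(2^{-cj})$. Because $\mathbb EZ_j\to0$, we also have

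$$|\mathbb EZ_j|\le\sum_{i\ge j}\|e_i\|_2,\qquad\|Z_{j+1}-\mathbb EZ_{j+1}\|_2\le\frac{\|Z_j-\mathbb EZ_j\|_2}{\sqrt2}+\|e_j\|_2.$$

These bounds allow us to replace $c$ by $\min(3c/2,1)$. After finitely many repetitions,

$$\mathbb E|Z_j|^2=O(2^{-j}),\qquad\|e_j\|_2=O(2^{-j}),\qquad|\mathbb EZ_j|=O(2^{-j}).$$

As $2/3<1/\sqrt2$, part 3 of Lemma 3.1 shows that every node of height $j$ has mean squared distance $O(2^{-j})$ from $\beta$, uniformly in $n$. This proves the first assertion.

Put $W_j=2^{j/2}(Z_j-\mathbb EZ_j)$. Then $W_{j+1}$ equals $(W_j+W_j')/\sqrt2$ plus a centered error of $L^2$ norm $O(2^{-j/2})$. Errors at the same level of the tree are independent. For all $l>j$, the vector $W_l$ is therefore within $O(2^{-j/2})$, in $L^2$, of a normalized sum of $2^{l-j}$ independent copies of $W_j$. It follows that $\operatorname{Cov}W_j$ converges to a matrix $\Sigma$. Applying the classical central limit theorem as $l\to\infty$, and then letting $j\to\infty$, gives $2^{l/2}Z_l\Rightarrow\mathcal N(0,\Sigma)$.

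For general $n$, there is at most one node of each height that is not pure. Apply (16) at these nodes. The error at height $j$ has $L^1$ norm $O(2^{-j})$ and enters with weight $O(2^j/n)$. Hence, up to an error of $L^1$ norm $O(n^{-1/2}\log n)$,

$$\sqrt n\,f(\hat\mu_n)=\sum_i\sqrt{n_i/n}\;\sqrt{n_i}\,f(y_i),$$

where the $y_i$ are the maximal pure nodes. They are independent, and their weights $n_i$ are powers of two that sum to $n$, with each value occurring at most three times.

Fix $t>0$. The terms with $n_i<tn$ have total $L^2$ norm $O(\sqrt t)$. The remaining terms are bounded in number, their weights satisfy $\sum n_i/n=1-O(t)$, and each of their vectors $\sqrt{n_i}\,f(y_i)$ is asymptotically $\mathcal N(0,\Sigma)$. Letting $n\to\infty$ and then $t\to0$ proves that $\sqrt n\,f(\hat\mu_n)\Rightarrow\mathcal N(0,\Sigma)$. □
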